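# Query Complexity and Hardness of Causal Order Discovery in Quantum Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown quantum comb has $n$ teeth, wires of dimension $d$, and a memory of dimension $r$. Bai, Wu, Zhu, Hayashi and Chiribella stated that its causal order can be found, up to error $\varepsilon$ in the Choi state, with $\tilde O(n^{11}d^{12}r^2\varepsilon^{-8})$ queries. We reduce this to $\tilde O(\min\{nd^2r^2\varepsilon^{-2},\,n^{3/2}dr\varepsilon^{-4}\})$. For fixed dimensions, the rate $n/\varepsilon^2$ is optimal up to logarithms, even among adaptive algorithms. Linear dependence on $dr$ is necessary for parallel algorithms. We also prove that the polynomial running time stated in the earlier theorem is unattainable in general unless $\mathsf{NP}\subseteq\mathsf{BQP}$. When the pairing of inputs with outputs is known, we give a polynomial-time algorithm with $\tilde O(n^2dr\varepsilon^{-4})$ queries.

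## I. Introduction

A user of a quantum network sees its input and output ports, but usually not the sequence of interactions behind them. That sequence determines which ports can signal to which. Recovering it from experiments is therefore a basic step in routing data and in checking a device.

Causal discovery for quantum processes was formulated by Costa and Shrapnel [4]. Giarmatzi and Costa [5] gave an algorithm that starts from a complete description of the process. Bai, Wu, Zhu, Hayashi and Chiribella [1] introduced the black-box problem for quantum combs [3] of low Kraus rank. Their main theorem states that repeatedly removing a last tooth finds an $\varepsilon$-accurate order with $\tilde O(n^{11}d^{12}r^2\varepsilon^{-8})$ queries, in time $\tilde O(n^{12}d^{12}r^2\varepsilon^{-8})$. Their later paper [2] allows the output to contain an undecomposed block, and uses $\tilde O(n^3d^2r^2\chi^{-4})$ queries when every nonzero correlation tested has strength at least $\chi$. These are the best bounds we know for the problem. Related work treats independence testing across one bipartition [7, 8] and learning the tree of a gapped tensor network [9].

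In this article we prove four results.

1. $\tilde O(\min\{nd^2r^2\varepsilon^{-2},\,n^{3/2}dr\varepsilon^{-4}\})$ parallel queries suffice, under the assumption and error criterion of Ref. [1].
2. Every algorithm needs $\Omega(n/\varepsilon^2)$ queries. Every parallel algorithm needs $\Omega(dr/\varepsilon^2)$ queries when $r\le2^n$.
3. Removal of last teeth can be carried out with $\tilde O(n^2dr\varepsilon^{-4})$ queries in polynomial time, or with $\tilde O(ndr\chi^{-2})$ queries in the setting of Ref. [2].
4. Removal of last teeth can get stuck on a valid comb, so the main theorem of Ref. [1] needs an extra hypothesis. Without one, finding the order is NP-hard.

The main new tool for the upper bounds is a stability estimate for the comb conditions, with a constant independent of the number of teeth.

## II. Preliminaries

We consider a channel $\mathcal C$ with inputs $A_1,\dots,A_n$ and outputs $B_1,\dots,B_n$, all of dimension $d$. Throughout, $n,d\ge2$, $0<\varepsilon\le1$ and $0<\kappa\le1/3$. The notation $\tilde O$ hides polylogarithmic factors in the parameters, including $1/\kappa$.

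One query prepares one copy of the normalized Choi state $C$, whose rank is the Kraus rank of $\mathcal C$. Subscripts on states denote marginals. An algorithm is *parallel* if it applies $\mathcal C^{\otimes T}$ to part of one input state and then measures.

An *order* $x$ is a list of teeth $(A_{\sigma(1)},B_{\pi(1)}),\dots,(A_{\sigma(n)},B_{\pi(n)})$, where $\sigma$ and $\pi$ are permutations. When discussing a fixed order, we relabel it as $(A_1,B_1),\dots,(A_n,B_n)$ and write $R_k=A_1B_1\cdots A_{k-1}B_{k-1}$.

**Definition 1.** The *residuals* of a state $C$ for this order are
$$
\delta_k=C_{R_kA_k}-C_{R_k}\otimes I/d,\qquad
\Delta_k=\|\delta_k\|_2^2=\operatorname{Tr}C_{R_kA_k}^2-\tfrac1d\operatorname{Tr}C_{R_k}^2 .
$$

**Proposition 1** [3]. *A state $D$ is the Choi state of a comb with the given order if and only if all its residuals vanish. In that case $A_{k+1}\cdots A_n$ is maximally mixed and independent of $R_{k+1}$, for every $k$. Moreover, the comb is a concatenation of isometries whose $k$-th memory has dimension $\operatorname{rank}D_{R_{k+1}}$.*

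Let $\operatorname{dist}(C,x)$ be the minimum of $\|C-D\|_1$ over Choi states $D$ of combs with order $x$. We call $x$ *$\varepsilon$-accurate* if $\operatorname{dist}(C,x)\le\varepsilon$. The task is to find such an order under the following assumption of Ref. [1], where $d$ and $r$ are called $d_A$ and $d_M$.

**Assumption 1.** In some unknown order, $\mathcal C$ is a comb whose teeth are unitaries on one wire and an $r$-dimensional memory. The memory starts in a pure state and is finally discarded.

Equivalently, $\mathcal C$ is a comb of Kraus rank at most $r$. Indeed, for a comb,
$$
d\operatorname{rank}C_{R_k}=\operatorname{rank}C_{R_kA_k}\le d\operatorname{rank}C_{R_{k+1}}. \tag{1}
$$
If $\operatorname{rank}C\le r$, all memories in Proposition 1 thus embed in $\mathbb C^r$, and the isometries extend to unitaries.

We will rule out orders by exhibiting witnesses.

**Lemma 1.** *Let $O$ be Hermitian with $\|O\|_\infty\le1$. Suppose that, for some $k$, it acts trivially on the outputs after the $k$-th tooth of $x$ and has zero partial trace over the inputs after that tooth. Then $\operatorname{dist}(C,x)\ge|\operatorname{Tr}OC|$.*

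*Proof.* By Proposition 1, $\operatorname{Tr}OD=0$ for every comb $D$ with order $x$. ∎

## III. Query-efficient discovery of a general causal order

### A. The algorithm

We first convert small residuals into a small distance. In an order that is only approximately correct, the marginals $C_{R_k}$ may have exponentially large rank. The next lemma involves only the rank of $C$ itself. We allow teeth of different sizes, for use in Section IV.

**Lemma 2.** *Let the input and output of tooth $k$ both have dimension $d_k$, and define its residual with $d_k$ in place of $d$. Every state $C$ of rank at most $r$ satisfies*
$$
\operatorname{dist}(C,x)\le32\Big(r\sum_kd_k\Delta_k\Big)^{1/4}.
$$

In particular, an order is $\varepsilon$-accurate whenever
$$
\sum_k\Delta_k\le\nu,\qquad \nu:=\frac{(\varepsilon/32)^4}{dr}. \tag{2}
$$

We estimate this sum by averaging swap operators over all pairs of copies, as Bădescu, O'Donnell and Wright [6] do for a single Hilbert–Schmidt distance. The same copies serve all teeth, and their number grows only as $\sqrt n$, up to a logarithm.

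**Lemma 3.** *For each order $x$ there is an operator $0\le L_x\le I$ on $N=O(\sqrt n\,\nu^{-1}\log n)$ copies such that, for every channel of Kraus rank at most $r$:*

1. *if $\operatorname{dist}(C,x)=0$, then $\operatorname{Tr}L_xC^{\otimes N}\le0.01$;*
2. *if $\operatorname{dist}(C,x)>\varepsilon$, then $\operatorname{Tr}L_xC^{\otimes N}\ge0.49$.*

Both lemmas are proved in Appendix A.

Choosing among the $(n!)^2$ noncommuting tests is an instance of quantum threshold search [10, 11]. We prove the form we need. The proof combines multiplicative weights [12] with the measurement of Beigi and Tomamichel [13].

**Lemma 4.** *Let $0\le L_1,\dots,L_m\le I$ be known, with $m\ge2$, and put $\ell_x=\operatorname{Tr}L_x\rho$. Suppose that $\min_x\ell_x\le\eta$ for a known $\eta\in(0,1]$. Then $O(\eta^{-1}\log(m/\kappa)\log(1/\kappa))$ copies of $\rho$ suffice to find an $x$ with $\ell_x\le32\eta$, with probability at least $1-\kappa$.*

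*Proof.* For $j\ge0$ define
$$
w_x^{(j)}=(I-L_x/2)^{\otimes j},\qquad S_j=\sum_xw_x^{(j)},\qquad
\Lambda_x^{(j)}=\int_0^\infty(S_j+u)^{-1}w_x^{(j)}(S_j+u)^{-1}du .
$$
The operators $\Lambda_x^{(j)}$ form a POVM on $j$ copies. Each is the derivative of the logarithm at $S_j$ in the direction $w_x^{(j)}$. Since $S_{j+1}=S_j\otimes I-\frac12\sum_xw_x^{(j)}\otimes L_x$, operator concavity gives
$$
\log S_{j+1}\le(\log S_j)\otimes I-\tfrac12\sum_x\Lambda_x^{(j)}\otimes L_x .
$$
Put $\Phi_j=\operatorname{Tr}\rho^{\otimes j}\log S_j$. Then the outcome of the $j$-th POVM satisfies $\mathbb E\,\ell_x\le2(\Phi_j-\Phi_{j+1})$.

We have $\Phi_0=\log m$. Operator monotonicity and $\log(I-L_x/2)\ge-L_x$ give $\Phi_J\ge-J\eta$. Take $J=\lceil\eta^{-1}\log m\rceil$ and measure with a uniformly random $j<J$. Then $\mathbb E\,\ell_x\le4\eta$, so $\ell_x\le8\eta$ with probability at least $1/2$.

Repeat this $\lceil\log_2(2/\kappa)\rceil$ times. Estimate each resulting $\ell_x$ on $O(\eta^{-1}\log(1/\kappa))$ fresh copies, and return the candidate with the smallest estimate. By Chernoff's bound, except with probability $\kappa/2$, all values at most $8\eta$ are estimated below $16\eta$ and all values above $32\eta$ are estimated above $16\eta$. ∎

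For small $dr$ it is better to apply Lemma 4 to a covering net, a standard approach to learning pure states [15]. To obtain pure states we use the *random purification channel* of Tang, Wright and Zhandry [14, Lemma 2.11]. For every $\rho$ of rank at most $r$, it maps $\rho^{\otimes N}$ to $\mathbb E\,|\psi\rangle\langle\psi|^{\otimes N}$, where $\psi$ is a Haar-random purification of $\rho$ with an $r$-dimensional purifying system.

> **Algorithm 1.** Prepare copies of $C$ and run the cheaper of the following procedures.
>
> **(a)** Apply Lemma 4 to the tests of Lemma 3, with $\rho=C^{\otimes N}$ and $\eta=0.01$. Output the selected order.
>
> **(b)** Apply the random purification channel. List the purified Choi states $\phi$ of all combs, in all orders, whose memory starts in $|0\rangle$ and whose teeth belong to an $\varepsilon/(12n)$-net of $U(dr)$ in operator norm. Apply Lemma 4 to the operators $I-|\phi\rangle\langle\phi|$, with $\eta=\varepsilon^2/144$. Output the order of the selected comb.

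**Theorem 1.** *Under Assumption 1, Algorithm 1 outputs an $\varepsilon$-accurate order with probability at least $1-\kappa$. It is parallel, and its number of queries is*
$$
O\!\left(\min\left\{\frac{nd^2r^2}{\varepsilon^2},\ \frac{n^{3/2}dr\log n}{\varepsilon^4}\right\}\log\frac n{\varepsilon\kappa}\,\log\frac1\kappa\right).
$$

The proof is in Appendix A. The second bound grows only as the square root of the number $d^2r^2$ of parameters in a tooth. The theorem does not bound the running time, for a reason given in Section IV B.

### B. Lower bounds

**Theorem 2.** *Let $d$ be even, $r\ge8$ and $\varepsilon\le1/240$. Suppose that an algorithm with $T$ queries outputs an $\varepsilon$-accurate order with probability at least $2/3$ on every channel satisfying Assumption 1.*

1. *We have $T=\Omega(n/\varepsilon^2)$. This holds for adaptive algorithms with arbitrary quantum memory, even if the pairing of inputs with outputs is known.*
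2. *If the algorithm is parallel, then $T=\Omega(d\min\{r,2^n\}/\varepsilon^2)$.*

The proof is in Appendix B. For fixed even $d$ and fixed $r\ge8$, the query complexity is therefore $\tilde\Theta(n/\varepsilon^2)$. For fixed small $\varepsilon$ and $\log_2r\le n\le\operatorname{polylog}(dr)$, the parallel query complexity is $\tilde\Theta(dr)$.

## IV. Causal order discovery in polynomial time

### A. Removing last teeth

We now combine Lemma 2 with the removal strategy of Refs. [1, 2]. Given a set of remaining wires, a *candidate* is a remaining input $A$ together with a remaining output $B$. If the pairing is known, only the given pairs are candidates. The residuals of a candidate are $\delta=C_{RA}-C_R\otimes I/d$ and $\Delta=\|\delta\|_2^2$, where $R$ consists of the remaining wires other than $A$ and $B$.

> **Algorithm 2.** Start with all wires remaining and an empty list. Put $\gamma=\nu/n$.
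>
> 1. On fresh copies of $C$, use threshold search either to find a candidate with $\Delta\le\gamma$ or to certify that none has $\Delta=0$.
> 2. If a candidate is found, remove it and put it at the front of the list. If wires remain, return to step 1.
> 3. Output the block of remaining wires, regarded as a first tooth, followed by the list.

**Theorem 3.** *Under Assumption 1, Algorithm 2 uses $\tilde O(n^2dr\varepsilon^{-4})$ queries and time $\tilde O(n^6d^2r^2\varepsilon^{-8})$. With probability at least $1-\kappa$:*

1. *$C$ is within trace norm $\varepsilon$ of a comb with the output structure, and no candidate is an exact last tooth of the remaining block;*
2. *if the pairing is known, the block is empty, so the output is an $\varepsilon$-accurate order.*

*If every tested residual has $\|\delta\|_1=0$ or $\|\delta\|_1\ge\chi$, then the choice $\gamma=\chi^2/(5dr)$ gives the same conclusions with $\varepsilon=0$, using $\tilde O(ndr\chi^{-2})$ queries.*

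The proof is in Appendix C. The pairing is known, for example, when each party owns one input and one output, and only the order of the parties is in question.

### B. Limitation of polynomial-time algorithms

The argument of Ref. [1] uses that removing an accepted pair leaves a comb. This can fail even with exact tests.

Take three qubit teeth and a memory qubit in the state $|0\rangle$, with gates SWAP, controlled-$Z$ and SWAP. Then $B_1$ is constant, $A_3$ is discarded, and $A_1A_2$ reaches $B_2B_3$ through a controlled-$Z$ gate. No pair containing $A_1$ or $A_2$ is a last tooth. The first pair accepted by the scan of Ref. [1] is thus $(A_3,B_1)$. What remains is the controlled-$Z$ gate, in which each input signals to both outputs, and the algorithm reports that it is not a comb.

A better rule for choosing the pair is unlikely to exist.

**Theorem 4.** *Suppose that a quantum algorithm finds an $\varepsilon$-accurate order with probability at least $2/3$, in time polynomial in $n$, $r$ and $1/\varepsilon$, for every channel satisfying Assumption 1 with $d=2$. Then $\mathsf{NP}\subseteq\mathsf{BQP}$.*

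The proof is in Appendix D.

## V. Discussion

For fixed dimensions, we have determined the number of queries needed to find a causal order, up to logarithms. We have also shown that a number linear in the wire and memory dimensions suffices. Query cost and computational cost behave differently: few queries always suffice, while an unknown pairing can make the computation NP-hard.

Our bounds do not match when $n$, $dr$ and $1/\varepsilon$ all grow. The lower bound in $dr$ covers only parallel algorithms. The hardness proof uses a memory dimension polynomial in $n$, so it leaves open a polynomial-time algorithm for fixed $r$ and unknown pairing.

## Appendix A: Proof of Theorem 1

Fix $\tau>0$, and let $g(t)=t/(t+\tau)$, an operator monotone function. For $W>0$ and $G\ge0$, the *parallel sum* is
$$
W:G=G-G(W+G)^{-1}G .
$$
It is monotone in both arguments [17], because $\langle v|(W:G)|v\rangle$ is the minimum of $\langle v_1|W|v_1\rangle+\langle v_2|G|v_2\rangle$ over $v_1+v_2=v$. For $\alpha\ge0$ and $\varphi(t)=t\,g(t)^2$, define
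$$
\Gamma(\alpha,W)=\operatorname{Tr}\big[\alpha\,(W:g(\alpha))\big]
=\operatorname{Tr}\alpha g(\alpha)-\operatorname{Tr}\big[\varphi(\alpha)(W+g(\alpha))^{-1}\big].
$$
We write $\mathbb E_A=\operatorname{Tr}_A/\dim A$.

**Lemma 5.** *Let $\alpha\ge0$ and $W\ge I$ act on $RA$. Put $\bar\alpha=(\mathbb E_A\alpha)\otimes I$ and $\bar W=(\mathbb E_AW)\otimes I$. Then*
$$
\Gamma(\alpha,W)\le\Gamma(\bar\alpha,\bar W)+8\eta,\qquad \eta:=\|\alpha-\bar\alpha\|_2^2/\tau .
$$

*Proof.* Call an operator *centered* if its partial trace over $A$ vanishes. This property is preserved under multiplication by operators on $R$. Put
$$
a=\tau(\alpha+\tau)^{-1},\qquad b=\tau(\bar\alpha+\tau)^{-1},\qquad \xi=(\alpha-\bar\alpha)/\tau .
$$
Then $0\le a,b\le I$, the operator $\xi$ is centered, and
$$
a-b=-a\xi b=-b\xi b+b\xi a\xi b. \tag{3}
$$
So $a-b$ is centered up to a remainder of trace norm at most $\|\xi\|_2^2$. Likewise,
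$$
a^2-b^2=b(a-b)+(a-b)b+(a-b)^2
$$
is centered up to a remainder of trace norm at most $3\|\xi\|_2^2$.

Let $\Sigma=W+g(\alpha)$ and $\bar\Sigma=\bar W+g(\bar\alpha)$. The latter acts on $R$ only and is at least $I$. The identities
$$
\alpha g(\alpha)=\alpha-\tau+\tau a,\qquad \varphi(\alpha)=\alpha-2\tau+3\tau a-\tau a^2
$$
and their analogues for $\bar\alpha$ now give
$$
\operatorname{Tr}\alpha g(\alpha)\le\operatorname{Tr}\bar\alpha g(\bar\alpha)+\eta,\qquad
\operatorname{Tr}\varphi(\alpha)\bar\Sigma^{-1}\ge\operatorname{Tr}\varphi(\bar\alpha)\bar\Sigma^{-1}-6\eta. \tag{4}
$$

It remains to compare $\Sigma$ with $\bar\Sigma$. Since $g(\alpha)=I-a$, Eq. (3) implies $(\mathbb E_A\Sigma)\otimes I\le\bar\Sigma$. Put $u=\sqrt{\varphi(\alpha)}$, $v=\sqrt{\varphi(\bar\alpha)}$ and $y=\bar\Sigma^{-1}v$. Expand $\|\Sigma^{-1/2}u-\Sigma^{1/2}y\|_2^2\ge0$, and use that $y$ acts on $R$ only:
$$
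\begin{aligned}
\operatorname{Tr}u\Sigma^{-1}u
&\ge2\operatorname{Re}\operatorname{Tr}y^\dagger u-\operatorname{Tr}y^\dagger\bar\Sigma y\\
&=\operatorname{Tr}u\bar\Sigma^{-1}u-\operatorname{Tr}(u-v)\bar\Sigma^{-1}(u-v)\\
&\ge\operatorname{Tr}\varphi(\alpha)\bar\Sigma^{-1}-\|u-v\|_2^2 .
\end{aligned}
$$
The derivative of $\sqrt\varphi$ lies between $0$ and $3\sqrt t/(2(t+\tau))\le\tau^{-1/2}$. Scalar Lipschitz bounds hold for Hermitian matrices in Hilbert–Schmidt norm, as one sees by expanding in the two eigenbases. Hence $\|u-v\|_2^2\le\eta$. Together with (4), this proves the lemma. ∎

*Proof of Lemma 2.* Let $\beta=\operatorname{dist}(C,x)/2\le1$. By the minimax theorem, there is $0\le O\le I$ with
$$
\operatorname{Tr}OC-\lambda=\beta,\qquad \lambda:=\max_D\operatorname{Tr}OD,
$$
where $D$ ranges over combs with order $x$.

This maximum is a semidefinite program (cf. [16]). Its variables are $D^{(k)}\ge0$ on $R_{k+1}$, with $D^{(0)}=1$ and $\operatorname{Tr}_{B_k}D^{(k)}=D^{(k-1)}\otimes I/d_k$. Maximally mixed states are strictly feasible. Strong duality therefore supplies operators $Y_k$ on $R_kA_k$ with
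$$
Y_n\otimes I_{B_n}\ge O,\qquad Y_k\otimes I_{B_k}\ge\mathbb E_{A_{k+1}}Y_{k+1}\quad(k<n),\qquad \mathbb E_{A_1}Y_1=\lambda .
$$
All $Y_k$ are positive semidefinite, by downward induction.

Set $s=\beta/8$, $W_k=I+sY_k$, $V_{k-1}=\mathbb E_{A_k}W_k$ and $V_n=I+sO$. Then $I\le V_k\le W_k\otimes I$ and $V_0=1+s\lambda$.

Put $\alpha_k=d_kC_{R_kA_k}$. Averaging over the $d_k^2$ Weyl operators on $B_k$ shows that $C_{R_{k+1}}\le\alpha_k\otimes I$. Monotonicity of $g$ and of the parallel sum, followed by Lemma 5, gives
$$
\Gamma(C_{R_{k+1}},V_k)\le\frac{\Gamma(\alpha_k,W_k)}{d_k}
\le\Gamma(C_{R_k},V_{k-1})+\frac{8d_k\Delta_k}{\tau}.
$$
Here we used $\alpha_k-\bar\alpha_k=d_k\delta_k$. Let $m=\sum_kd_k\Delta_k$. Since $\Gamma(1,V_0)\le V_0/(1+V_0)$, summing over $k$ yields
$$
\Gamma(C,I+sO)\le\frac12+\frac{s\lambda}4+\frac{8m}\tau. \tag{5}
$$

For a lower bound, put $G=g(C)$, $H=(I+G)^{-1}$ and $K=GH=C(2C+\tau)^{-1}$. The resolvent identity gives $(I+G+sO)^{-1}\le H-sHOH+s^2I$. Hence
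$$
(I+sO):G\ \ge\ K+sKOK-s^2I .
$$
Because $C$ has at most $r$ nonzero eigenvalues, $\operatorname{Tr}C(\frac12-K)\le r\tau/4$. Also $K$ commutes with $C$, and $0\le\frac14-K^2\le\frac12-K$. Therefore
$$
\Gamma(C,I+sO)\ge\frac12+\frac s4\operatorname{Tr}OC-\frac{r\tau}2-s^2. \tag{6}
$$
Equations (5) and (6) give $\beta^2/64\le r\tau/2+8m/\tau$ for every $\tau>0$. The infimum of the right side is $4\sqrt{rm}$, so $2\beta\le32(rm)^{1/4}$. ∎

*Proof of Lemma 3.* Let $h$ be a Hermitian operator on two copies, symmetric under their exchange. Write $\langle h\rangle=\operatorname{Tr}hC^{\otimes2}$ and $\bar h=\operatorname{Tr}_2[h(I\otimes C)]$. The average $\hat h$ of $h$ over all pairs among $N_0$ copies has mean $\langle h\rangle$. Disjoint pairs are uncorrelated, and the product for two pairs sharing one copy has mean $\operatorname{Tr}C\bar h^2$. Counting pairs gives
$$
\operatorname{Var}\hat h\le\frac4{N_0}\operatorname{Tr}C\bar h^2+\frac4{N_0^2}\langle h^2\rangle. \tag{7}
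$$

To control correlations between teeth, we also test truncations of the order. For $0\le j<k\le n$, let $R_{jk}$ consist of the wires strictly between $A_j$ and $A_k$ in the sequence $A_1,B_1,A_2,\dots$, with $R_{0k}=R_k$. Let $F_S$ swap the wires $S$ of two copies. Define
$$
h_{jk}=F_{R_{jk}}\big(F_{A_k}-\tfrac1d\big),\qquad h_j=\sum_{k>j}h_{jk},\qquad \mu_j=\langle h_j\rangle,\qquad \mu=\max_j\mu_j .
$$
Then $\bar h_{jk}=\delta_{jk}:=C_{R_{jk}A_k}-C_{R_{jk}}\otimes I/d$ and $\langle h_{jk}\rangle=\|\delta_{jk}\|_2^2$. In particular, $\mu_0=\sum_k\Delta_k$.

*The first term in (7).* The operator $S_k=\sum_{j<i<k}\delta_{ji}$ acts on $R_{jk}$, and $\|S_k\|_\infty\le\sqrt{n\mu_j}$ by Cauchy–Schwarz. Since $\operatorname{Tr}_{A_k}\delta_{jk}=0$,
$$
\operatorname{Tr}[CS_k\delta_{jk}]=\operatorname{Tr}_{R_{jk}A_k}[\delta_{jk}S_k\delta_{jk}]\le\sqrt{n\mu_j}\,\|\delta_{jk}\|_2^2 .
$$
Also $\operatorname{Tr}C\delta_{jk}^2\le\|\delta_{jk}\|_2^2$. Thus
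$$
\operatorname{Tr}C\bar h_j^2\le\mu_j\big(1+2\sqrt{n\mu_j}\big). \tag{8}
$$

*The second term in (7).* Each $A_k$ is maximally mixed, so $\langle h_{jk}^2\rangle=1-d^{-2}$. All the swaps commute, and for $j<i<k$,
$$
h_{ji}h_{jk}=h_{ik}-\tfrac1dF_{A_iR_{ik}}\big(F_{A_k}-\tfrac1d\big).
$$
The subtracted term has nonnegative mean, being $1/d$ times another squared Hilbert–Schmidt norm. Therefore
$$
\langle h_j^2\rangle\le n+2\sum_{i>j}\mu_i\le n(1+2\mu). \tag{9}
$$

*The test.* Take $N_0=\lceil200\sqrt n/\nu\rceil$. Let test $j$ reject when a measurement of $\hat h_j$ exceeds $\nu/2$.

If $\operatorname{dist}(C,x)=0$, every $\mu_j$ vanishes and every variance is at most $4n/N_0^2$. By Chebyshev's inequality, each test rejects with probability below $1/4$.

If $\operatorname{dist}(C,x)>\varepsilon$, then $\mu>\nu$ by (2). For an index with $\mu_j=\mu$, Eqs. (7)–(9) give
$$
\frac{\operatorname{Var}\hat h_j}{\mu^2}\le\frac{12\sqrt n}{N_0\nu}+\frac{12n}{N_0^2\nu^2}<\frac1{16}.
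$$
That test rejects with probability above $3/4$.

A majority over $O(\log n)$ repetitions reduces both errors to $1/(100n)$. Let $P_j$ be the resulting rejection projectors, all on the same $N$ copies. We combine them in the spirit of the quantum OR lemma [18]: put $P=\sum_jP_j$ and $L_x=P(I+P)^{-1}$. Then $L_x\le P$, and operator monotonicity gives $L_x\ge P_j/2$ for every $j$. These inequalities prove the two claims. ∎

*Proof of Theorem 1.* In procedure (a), the true order has $\ell_x\le0.01$. With probability at least $1-\kappa$, Lemma 4 selects an order with $\ell_x\le0.32$, and this order is $\varepsilon$-accurate by Lemma 3. There are $m=(n!)^2$ orders, and each copy of $\rho$ costs $O(\sqrt n\,dr\varepsilon^{-4}\log n)$ queries. This gives the second bound.

In procedure (b), we may assume $r\le d^{2n}$, since the Kraus rank never exceeds this value. Purifications on $\mathbb C^r$ differ by a unitary on the final memory, which can be absorbed into the last tooth. The initial memory state can be absorbed into the first tooth. So every possible purification $\psi$ is the purified Choi state of a unitary comb with initial memory $|0\rangle$.

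Replacing each tooth by a nearest net point changes $\psi$ by at most $\varepsilon/12$ in norm. Some listed state therefore has infidelity at most $\eta$. With probability at least $1-\kappa$, the selected state $\phi$ satisfies
$$
\big\||\psi\rangle\langle\psi|-|\phi\rangle\langle\phi|\big\|_1\le2\sqrt{32\eta}<\varepsilon .
$$
Tracing out the memory shows that its order is $\varepsilon$-accurate. By the volume bound, the net can be chosen with at most $(36n/\varepsilon)^{2d^2r^2}$ points. Hence $\log m=O(nd^2r^2\log(n/\varepsilon))$, which gives the first bound. ∎

## Appendix B: Proof of Theorem 2

Write each wire as $\mathbb C^2\otimes\mathbb C^{d/2}$. The Pauli operators $X,Y,Z$ act on the first factor. Unless stated otherwise, the second factor passes through its tooth unchanged.

### 1. Adaptive algorithms

We use Assouad's method, with a choice of Kraus operators as in channel estimation [19]. Put
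$$
m=n-1,\qquad \phi=\frac1{2\sqrt m},\qquad \theta=\frac{60\varepsilon}{\sqrt m}\le\frac\phi2 .
$$
Label the teeth $0,\dots,m$. For $s\in\{0,1\}^m$, the comb $\mathcal C_s$ first runs the *early* teeth, those with $s_k=0$. It then runs tooth $0$, and then the *late* teeth, those with $s_k=1$. The memory holds a uniformly random bit $b$, a qubit $Q$ initially in $|0\rangle$, and one further bit for a sign $z$.

- An early tooth $k$ applies $Z_k^b\,e^{-i\theta X_kY_Q}$.
- Tooth $0$ measures $Z$ on its qubit and stores the outcome $z=\pm1$. It measures $X_Q$, with outcome $q=\pm1$. If $q=-1$, it applies the Hadamard gate $H$ to its qubit.
- A late tooth $k$ applies $e^{i\theta zX_k}Z_k^b$.

There are eight Kraus operators $K^s_{bzq}$, so Assumption 1 holds.

**Each bit is hard to learn.** If $s$ and $s'$ differ only at $k$, with $s_k=0$, then
$$
\sum_{b,z,q}K^{s'\dagger}_{bzq}K^s_{bzq}
=\Big(\tfrac12\sum_be^{-i\theta(-1)^bZ_0X_k}\Big)\langle0|e^{-i\theta X_kY_Q}|0\rangle_Q=\cos^2\theta\;I .
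$$
Purify the algorithm, and dilate each query using these Kraus operators. Every query multiplies the overlap of the two runs by $\cos^2\theta$, whatever its input. The output distributions thus have total variation distance at most $\sqrt{1-\cos^{4T}\theta}\le\sqrt{2T}\,\theta$. For uniformly random $s$, any estimate of $s_k$ errs with probability at least
$$
\tfrac12\big(1-\sqrt{2T}\,\theta\big). \tag{10}
$$

**An accurate order determines most bits.** The observables $Z_{A_k}Z_{B_k}$ for $k\ge1$, and $Z_{A_0}H_{B_0}$, have means $\cos2\theta$ and $1/\sqrt2$. By Lemma 1, an accurate order places every $A_k$ no later than $B_k$. Summing positions shows that it pairs $A_k$ with $B_k$. Estimate $s_k$ according to the side of tooth $0$ on which it places tooth $k$.

Put $u=\sin\phi\sin2\theta$. Then $54\varepsilon/m\le u\le1/(4m)$ and $\cos^{2m}\phi\ge3/4$.

Let $J$ be the set of early teeth placed after tooth $0$, with $j=|J|$. Lemma 1 applies to
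$$
Z_{A_0}\Big(\frac{Z-X}{\sqrt2}\Big)_{B_0}\sin\Big(\phi\sum_{k\in J}X_{A_k}\Big).
$$
Given $q$, the product of the first two factors has mean $q/\sqrt2$. The values $x_k$ of $X_{A_k}$ on the $w$ early teeth are independent uniform signs. Given these values, $q$ has mean $\sin(2\theta\sum_kx_k)$. The witness therefore has mean
$$
\frac{\cos^j(\phi-2\theta)-\cos^j(\phi+2\theta)}{2\sqrt2}\,\cos^{w-j}2\theta
\ \ge\ \frac{ju\cos^{2m}\phi}{\sqrt2}\ \ge\ \frac{ju}2 .
$$
The first inequality follows by expanding $(\cos\phi\cos2\theta\pm u)^j$.

Now let $J$ be the set of late teeth placed before tooth $0$, again with $j=|J|$. Lemma 1 applies to
$$
Z_{A_0}\sin\Big(\phi\sum_{k\in J}Z_{A_k}Y_{B_k}\Big).
$$
Given $z$, the signs $Z_{A_k}Y_{B_k}$ are independent with mean $z\sin2\theta$. So the witness has mean $\operatorname{Im}(\cos\phi+iu)^j$. The argument $\omega$ of $\cos\phi+iu$ satisfies $u\le\omega\le1/(2m)$. The mean is thus at least $\cos^m\phi\,\sin(j\omega)\ge ju/2$.

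In both cases $j\le2\varepsilon/u\le m/27$. An accurate order therefore gives fewer than $m/10$ wrong bits. The expected fraction of wrong bits is at most $\frac23\cdot\frac1{10}+\frac13=\frac25$. By (10), $T\ge1/(50\theta^2)=\Omega(n/\varepsilon^2)$. ∎

### 2. Parallel algorithms

We hide the direction of signalling in a random observable, as in the lower bound for mixedness testing [20]. Put
$$
\ell=\min\{n-2,\lfloor\log_2(r/5)\rfloor\},\qquad N=d\,2^\ell,\qquad \theta=7\varepsilon .
$$
Each of $\ell$ *storage teeth* moves its qubit into a register $M$ and emits $|0\rangle$ in its place. There are two *main teeth*, labelled $1$ and $2$. Any other tooth is an identity channel. At the end $M$ is discarded.

Draw independent Haar unitaries $W\in U(N/2)$ and $U^{(1)}_\pm,U^{(2)}_\pm\in U(N)$. On $A_iM$ define
$$
G=|0\rangle\langle1|\otimes W+|1\rangle\langle0|\otimes W^\dagger,
$$
where the first factor is the qubit of $A_i$. Then $G^2=I$ and $\operatorname{Tr}_{A_i}G=0$. We use two kinds of operation.

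- $\mathcal E_i(\theta)$ applies to $A_iM$ the instrument with Kraus operators $U^{(i)}_c\sqrt{(I+c\theta G)/2}$, where $c=\pm1$. If $c=-1$, it flips the qubit of the other main wire.
- $\mathcal P$ measures $M$ in the computational basis, and flips both main qubits if the parity is odd.

Define
$$
\mathcal C_1=\tfrac16\mathcal E_1(\theta)+\tfrac16\mathcal E_2(0)+\tfrac23\mathcal P,\qquad
\mathcal C_2=\tfrac16\mathcal E_1(0)+\tfrac16\mathcal E_2(\theta)+\tfrac23\mathcal P .
$$
Let $\mathcal C_0$ be their common value at $\theta=0$. In $\mathcal E_i(0)$, the outcome $c$ is a fair coin that can be tossed in advance. So $\mathcal C_i$ is a comb in which the storage teeth come first and main tooth $i$ precedes the other main tooth. Its Kraus rank is at most $5\cdot2^\ell\le r$.

**An accurate order identifies the channel.** Consider $\mathcal C_1$. Let $G^{\mathsf T}$ act on $A_1$ and the storage input qubits. The observable $G^{\mathsf T}Z_{A_2}Z_{B_2}$ has mean $\theta$ in the first branch. It has mean zero in the other branches, where $A_1$ does not influence $B_2$. Its overall mean is $\theta/6>\varepsilon$. The observable $Z_{A_2}Z_{B_2}\prod_{\text{storage}}Z_{A_k}$ has mean at least $1/3$.

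By Lemma 1, an accurate order places $A_1$, $A_2$ and all storage inputs no later than $B_2$. It also places each identity input no later than its output. If $p$ identity outputs precede $B_2$, then $B_2$ has position at least $\ell+p+2$. This forces $B_1$ to precede $B_2$. For $\mathcal C_2$ the reverse holds.

The algorithm thus distinguishes the two ensembles, with acceptance probabilities differing by at least $1/3$.

**The ensembles are close.** We compare $\mathcal C_1$ with $\mathcal C_0$. Condition on $U^{(2)}_\pm$ and on the branch used in each query. Suppose that $t\le T$ queries use $\mathcal E_1$. Everything except these $t$ instruments can be absorbed into the input state $\rho$ and the final measurement.

For an outcome string $c\in\{\pm1\}^t$, let $E_c$ be the accepting operator, averaged over conjugation by $\bigotimes_iU^{(1)}_{c_i}$. It commutes with $\bigotimes_iV_{c_i}$ for all unitaries $V_\pm$. This is a polynomial identity in the entries of $V_\pm$, so it holds for all matrices $V_\pm$. The acceptance probability is therefore
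$$
\mathbb E_c\operatorname{Tr}[\rho E_c\Lambda_c],\qquad \Lambda_c=\mathbb E_W\bigotimes_{i=1}^t(I+c_i\theta G),
$$
with $c$ uniform. For $\mathcal C_0$, replace $\Lambda_c$ by $I$. By Cauchy–Schwarz and orthogonality of the products of the signs $c_i$, the squared difference is at most
$$
\mathbb E_c\operatorname{Tr}\rho(\Lambda_c-I)^2\le\sum_{k\ge1}\binom tk\theta^{2k}\big\|\mathbb E\,G^{\otimes k}\big\|_\infty^2. \tag{11}
$$

The moment vanishes for odd $k$. For $k=2j$, the block form of $G$ and phase invariance of $W$ show that its norm equals $\|\mathbb E\,W^{\otimes j}\otimes W^{\dagger\otimes j}\|_\infty$. For $j\le N/2$, the Weingarten formula writes this operator as a sum over $\sigma,\pi\in S_j$ of permutation operators with coefficients $\operatorname{Wg}(\sigma\pi^{-1},N/2)$. We use the identity $\sum_{\pi\in S_j}|\operatorname{Wg}(\pi,D)|=(D-j)!/D!$ for $j\le D$ [21]. It gives
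$$
\big\|\mathbb E\,G^{\otimes k}\big\|_\infty\le\binom{N/2}{j}^{-1}\le(k/N)^{k/2}.
$$
The final bound is trivial for $k>N$. Hence (11) is at most $\sum_{k\ge2}(eT\theta^2/N)^k$.

If $T\le N/(30\theta^2)$, the acceptance probabilities for $\mathcal C_1$ and $\mathcal C_0$ differ by less than $0.11$. The same holds for $\mathcal C_2$, which contradicts the gap of $1/3$. So $T=\Omega(N/\varepsilon^2)=\Omega(d\min\{r,2^n\}/\varepsilon^2)$. ∎

## Appendix C: Proof of Theorem 3

**Testing one candidate.** Put $h=F_R(F_A-1/d)$. By (7), its pair average on $N_0$ copies has mean $\Delta$ and variance at most $4\Delta/N_0+4/N_0^2$. Take $N_0=\lceil1000/\gamma\rceil$. Estimate the eigenvalue of $\hat h$ within $\gamma/4$, with failure probability $0.01$, and accept if the estimate is at most $\gamma/2$. By Chebyshev's inequality, the acceptance probability is at least $0.9$ if $\Delta=0$, and at most $0.1$ if $\Delta>\gamma$.

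The operator $\hat h$ is a linear combination of swaps with total weight at most $3/2$. Coherently selecting a pair of copies and swapping its wires takes $\tilde O(nN_0)$ gates. Qubitization and phase estimation [22] use $O(1/\gamma)$ such steps. One test thus takes $\tilde O(n/\gamma^2)$ gates.

**Choosing a candidate.** We use Theorem 1.1 of Ref. [10] in the following form. Given $m$ tests, threshold search uses $O((\log^2m+\log(1/\kappa'))\log(1/\kappa'))$ copies of the tested state. Except with probability $\kappa'$, it either returns a test with acceptance probability above $1/2$, or correctly reports that all have acceptance probability at most $3/4$.

That algorithm processes the tests in turn, comparing the number of accepting copies with a noisy threshold. Each comparison is implemented by running the test coherently, rotating and measuring one qubit controlled on the count, and uncomputing.

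We apply it to $C^{\otimes N_0}$, with $m\le n^2$ and $\kappa'=\kappa/n$. Over at most $n$ rounds, this takes $\tilde O(n/\gamma)$ queries and $\tilde O(n^4/\gamma^2)$ time. Substituting $\gamma=\nu/n$ gives the stated costs.

**Correctness.** With probability at least $1-\kappa$, all searches succeed. Every removed tooth then has $\Delta\le\nu/n$. The remaining block has zero residual as a first tooth, because its inputs are maximally mixed. Lemma 2 and the stopping rule give claim 1.

If the pairing is known, consider the remaining pair that comes last in the true order. All other remaining wires precede it, so its residual vanishes by Proposition 1. The search therefore never stops early, which proves claim 2.

Finally, suppose the gap condition holds and $\gamma=\chi^2/(5dr)$. As long as all removed teeth have zero residual, the calculation in (1) shows that the remaining Choi state has rank at most $r$. For any candidate, $C_{RA}$ then has rank at most $dr$. So the traceless operator $\delta$ has at most $dr$ positive eigenvalues, and $\|\delta\|_1\le2\sqrt{dr\Delta}$. A selected candidate has $\|\delta\|_1<\chi$, and hence $\delta=0$. By induction the output is exact, and the query count is $\tilde O(ndr\chi^{-2})$. ∎

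## Appendix D: Proof of Theorem 4

A *rule* on a finite set $V$ is a pair $(v,Y)$, with *head* $v\in V$ and *body* $Y\subseteq V\setminus\{v\}$, where $1\le|Y|\le3$. Given a family of rules, an element $v\in U\subseteq V$ is *pending in $U$* if some rule with head $v$ has a body disjoint from $U$. A listing of $V$ is *admissible* if every initial segment has at most one pending element.

**Lemma 6.** *From a 3-SAT formula one can construct, in polynomial time, a family of rules in which every element is a head. If the formula is satisfiable, there is an admissible listing. Every admissible listing yields a satisfying assignment in polynomial time.*

*Proof.* Take two copies of the formula on disjoint variables, and number all the variables $1,\dots,m$. The set $V$ contains an element $w$ and a pair $\{p_\ell,q_\ell\}$ for each literal $\ell$. The rules are:

- $(p_\ell,\{q_\ell\})$ and $(q_\ell,\{p_\ell\})$, for each literal $\ell$;
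- $(q_\ell,\{p_y,p_{\neg y}\})$, if $\ell$ is a literal of variable $i<m$ and $y$ is variable $i+1$;
- $(q_\ell,\{w\})$, if $\ell$ is a literal of variable $m$;
- $(w,\{p_\ell:\ell\in c\})$, for each clause $c$.

Given a satisfying assignment with true literals $\ell_1,\dots,\ell_m$, list
$$
p_{\ell_1},q_{\ell_1},\dots,p_{\ell_m},q_{\ell_m},w,
$$
followed by the other pairs, one pair at a time. Only the most recently listed element can be pending, so the listing is admissible.

Conversely, take an admissible listing. Let $U^*$ be its first initial segment in which $w$ is present and not pending. Such a segment exists, because nothing is pending in $V$. Call a variable *doubled* in a set if the set meets both of its pairs.

Suppose that variable $i$ first becomes doubled in a segment $U\subsetneq U^*$. The newest element is pending, because its partner is absent. No other element is pending. Hence the other pair of variable $i$ lies entirely in $U$. Following the rules upwards, $U$ contains a complete pair for every later variable, and also contains $w$, which is not pending. This contradicts the choice of $U^*$.

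So at most one variable is doubled in $U^*$. Since $w$ is not pending, the literals with $p_\ell\in U^*$ meet every clause. On a copy of the formula with no doubled variable, they are consistent and extend to a satisfying assignment. ∎

*Proof of Theorem 4.* Take the rules of Lemma 6, and let $K$ be their number. Define a channel with a qubit wire $A_v\to B_v$ for each $v\in V$. It has one further input $A_0$, which is discarded, and one further output $B_0$, prepared in $|0\rangle$.

The channel chooses a rule $(v,Y)$ uniformly at random and measures qubit $v$ in the computational basis. It then flips the qubits in a subset of $Y$, chosen uniformly among those whose size has the parity of the outcome. Its Kraus rank is at most $16K$, and a query can be simulated in polynomial time.

For $S\subseteq V$, put
$$
N(S)=S\cup\{v:\text{some rule }(v,Y)\text{ has }Y\subseteq S\}.
$$
This set increases with $S$, and $N(S)\setminus S$ is the set of elements pending in $V\setminus S$. The flips on a proper subset of a body are uniform and independent of the measured bit. So the outputs in $S$ depend only on the inputs in $N(S)$.

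**A satisfiable formula gives a comb.** Output $B_0$ first, followed by the $B_v$ in the reverse of an admissible listing. The set $S\subseteq V$ among the first $k$ outputs satisfies $|N(S)|\le|S|+1=k$. List the inputs in the order in which they enter the sets $N(S)$, with $A_0$ last. The first $k$ outputs then depend only on the first $k$ inputs. Thus Assumption 1 holds with $d=2$ and $r=16K$.

**An accurate order gives an assignment.** Put $\varepsilon=1/(2K)$. For elements $v$ and rules $(v,Y)$, consider the observables
$$
Z_{A_v}Z_{B_v},\qquad Z_{A_v}\prod_{y\in Y}Z_{A_y}Z_{B_y}.
$$
Given the chosen rule, the input bits and flips are uniform on a linear subspace over $\mathbb F_2$. Each observable therefore has conditional mean $0$ or $1$. The first has conditional mean $1$ for any rule with head $v$, and the second for the rule $(v,Y)$. All their means are at least $1/K>\varepsilon$.

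Take an $\varepsilon$-accurate order, and let $S\subseteq V$ be the set among its first $k$ outputs. By Lemma 1, its first $k$ inputs include all of $N(S)$. Hence $|N(S)|\le k\le|S|+1$. Reversing the output order and deleting $B_0$ gives an admissible listing, and so a satisfying assignment.

To decide 3-SAT, run the assumed algorithm on this channel up to its polynomial time bound. Accept only if its output yields a satisfying assignment. Satisfiable formulas are accepted with probability at least $2/3$, up to a negligible simulation error, and unsatisfiable formulas are never accepted. Repetition gives $\mathsf{NP}\subseteq\mathsf{BQP}$. ∎
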